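\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tol}{\theta_{tol}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Combined Unit and Layer Pruning Can Be All-or-Nothing:\\ Width Lower Bounds for Complexity-Aware Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complexity-aware training (Guenter and Sideris, 2024) places Bernoulli gates on the units and layers of a residual network and uses three hyperparameters to trade accuracy against size. We show that its exact gradient flow can miss every narrow, nonempty network, whatever these hyperparameters are. Fix the step sizes and consider a linear block of large width $K$ with small weight decay, started from open gates, zero output weights and arbitrary orthogonal input weights. If the target has a sufficiently large fixed norm and its squared singular values are at least a fixed fraction of their mean, then training either removes the block or keeps all $K$ units. This includes targets on which one unit has arbitrarily small relative error, and on which unit-only pruning from the same start reaches small error with $O(\sqrt K)$ units. The cause is a ceiling of order $1/K$ on the penalty per unit that a block can survive. We bound this ceiling for a single block with any smooth activation and nonnegative loss, show that the bound is sharp for blocks that start at zero loss, and give a version for stochastic training of deep networks with bounded loss. For pre-trained diagonal linear blocks with small weight decay, we show that the critical ratio of layer-gate to unit-gate step size is $1/K$. Up to this ratio the optimal structure is found, barring near-ties. Above any fixed larger multiple of it, there are targets that force a surviving block to keep $\Omega(K)$ units although one unit is accurate.
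\end{abstract}

\section{Introduction}
Structured pruning shrinks a neural network by deleting units or whole layers. Both decisions can be learned during training by multiplying each structure with a Bernoulli variable, called a gate, and optimizing the probability that the gate is open. Guenter and Sideris developed this approach for units in \cite{unit} and for layers in \cite{layer}, and combined the two in \cite{source}. Their combined objective penalizes the expected number of operations, parameters and layers through three hyperparameters $\nu,\alpha,\beta$. They prove that its minimum is attained by a deterministic network and that a structure with small weights and a small gate probability does not recover.

These results do not say which structures training can reach. One would like to strengthen them to a guarantee that some choice of $\nu,\alpha,\beta$ yields an accurate network of roughly the smallest possible width. We show that no such guarantee holds for the gradient flow analyzed in \cite{source}, and that the loss can be as large as the starting width.

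The obstruction comes from nesting the two kinds of gates. In a block of $K$ units, the gate of a unit is pushed down by the cost of that unit. The layer gate is pushed down by the cost of all $K$ units, including those about to be pruned. A penalty large enough to thin the block can therefore close the layer gate first.

\subsection{Overview of the Results and Summary of Contributions}
Let $R$ be the penalty per unit and let $\mu$ be the step size of the layer gate divided by that of the unit gates. The algorithm stated in \cite{source} has $\mu=1$.

We first exhibit a domain of attraction of the removed block that requires neither small weights nor small gates (Theorem~\ref{thm:ceiling}). It implies that a single block started at zero loss, with open gates and no weight decay, is removed as soon as
\[
R\,\big(K-\sqrt{K/\mu}\big)>C^0,
\]
where $C^0$ is the loss without the block. This is sharp up to replacing $K$ by $K-1$ under the root. For a bounded loss, a ceiling of the same order holds with high probability for the stochastic algorithm at any depth, provided the width is large and the step size small (Theorem~\ref{thm:sgd}).

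Our main result is Theorem~\ref{thm:main}. For wide linear blocks trained from an orthogonal initialization with small weight decay, it describes a class of targets on which \emph{every} choice of $\nu,\alpha,\beta$ returns either no units or all of them. The combined method then acts as a layer-only method. The class contains targets that are nearly of rank one, and on these, freezing or slowing the layer gate restores compression.

Finally, for pre-trained diagonal linear blocks we show that the transition between optimal structure selection and a width gap occurs at $\mu=1/K$ (Theorem~\ref{thm:critical}). Except for Theorem~\ref{thm:sgd}, our results concern exact gradients. The experiments in \cite{source} use Adam and a straight-through estimator, and we make no claim about that combination.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:main} states the results, which are proved in the Appendices. Section~\ref{sec:related} reviews related work and Section~\ref{sec:conclusion} concludes.

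\medskip
\noindent\emph{Notation:} $\norm{\cdot}$ is the Euclidean or Frobenius norm and $\ip{\cdot}{\cdot}$ its inner product. $\norm{\cdot}_2$ is the operator norm, $\odot$ is the entrywise product, and $r_+=\max\{r,0\}$. Differential relations hold for almost every time.

\section{Problem Formulation and Background Material}\label{sec:setup}
\subsection{Objective and Training Dynamics}
We consider a residual block of \cite{source} with a fixed skip connection and with gates on the hidden units and on the nonlinear path:
\[
\hat y=x+\xi_B\,U\big(\xi\odot\varphi(V^Tx)\big).
\]
Unit $i\in\{1,\dots,K\}$ has fan-in weights $v_i$ and fan-out weights $u_i$, the columns of $V$ and $U$, and $W=(U,V)$. The gates $\xi_i\sim Bernoulli(\theta_i)$ and $\xi_B\sim Bernoulli(\theta_B)$ are independent. For a nonnegative loss, let $C^0$ and $C^1(W,\theta)$ be the expected losses given $\xi_B=0$ and $\xi_B=1$. We assume that $C^1$ has a locally Lipschitz gradient. Up to a constant, the objective of \cite{source} is
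\begin{equation}\label{eq:L}
L=(1-\theta_B)C^0+\theta_B\big(C^1+R\norm{\theta}_1+Q\big)+\frac\lambda2\norm{W}^2 .
\end{equation}
The hyperparameters $\nu,\alpha,\beta$ enter only through the \emph{unit price} $R>0$ and the \emph{layer price} $Q\ge0$. A statement for all $(R,Q)$ thus covers all their values. We allow any weight decay $\lambda\geq0$, and call $\Delta_i=-\partial C^1/\partial\theta_i$ the \emph{gain} of unit $i$.

With relative step sizes $\eta>0$ for the weights, $1$ for the unit gates and $\mu>0$ for the layer gate, the projected gradient flow is
\begin{equation}\label{eq:flow}
\dot W=-\eta\nabla_WL,\qquad
\dot\theta_i=\theta_B(\Delta_i-R)-h_i,\qquad
\dot\theta_B=\mu\big(C^0-C^1-R\norm{\theta}_1-Q\big)-h_B .
\end{equation}
The terms $h_i,h_B$ cancel any velocity pointing out of $[0,1]$. The system studied in \cite{source} is the case $\eta=\mu=1$, and the limiting case $\mu=0$, $\theta_B=1$ is unit-only pruning. A projected system with a locally Lipschitz field has a unique absolutely continuous local solution \cite{nagurney}. Along it,
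\begin{equation}\label{eq:energy}
\dot L=-\norm{\dot W}^2/\eta-\norm{\dot\theta}^2-\dot\theta_B^2/\mu ,
\end{equation}
where the last term is absent if $\mu=0$. Since $L\ge0$, solutions exist for all time.

The algorithm of \cite{source} also deletes a structure whose gate falls to a threshold. We fix $\tol\in(0,1/2]$ and call the following process a \emph{run}. It follows \eqref{eq:flow}, and whenever a gate equals $\tol$ and its partial derivative of $L$ is nonnegative, that gate and the corresponding weights are permanently set to zero. The sign condition is automatic when a single gate reaches $\tol$ from above. Ties are processed one gate at a time. Because $L$ is affine in each gate, removals do not increase $L$. Removing the block leaves $L=C^0$.

While the block is present we use the time $\tau=\int\theta_B\,dt$, denote $d/d\tau$ by a prime, and put $\ell=\lambda/\theta_B\le\lambda/\tol$. Apart from projections,
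\begin{equation}\label{eq:tau}
W'=-\eta(\nabla_WC^1+\ell W),\qquad \theta_i'=\Delta_i-R,\qquad
(\theta_B^2)'=2\mu\big(C^0-C^1-R\norm{\theta}_1-Q\big).
\end{equation}
If the block is never removed, then $\tau\to\infty$.

\subsection{Linear Blocks}
A \emph{linear block with target} $A\in\mathbb R^{K\times K}$ has the identity activation, the loss $\frac12\norm{y-\hat y}^2$, and data satisfying $\E xx^T=I$ and $y=x+Ax$. Write
\[
\Theta=\diag(\theta),\qquad z_i=1-\theta_i,\qquad p_i=\norm{u_i}\norm{v_i},\qquad E=A-U\Theta V^T.
\]
The bias--variance decomposition used for linear dropout \cite{mianjy} gives
\begin{equation}\label{eq:lin}
C^0=\tfrac12\norm{A}^2,\qquad
C^1=\tfrac12\norm{E}^2+\tfrac12\sum_i\theta_iz_ip_i^2,\qquad
\Delta_i=u_i^TEv_i+(\theta_i-\tfrac12)p_i^2,
\end{equation}
and the weight equations become
\begin{equation}\label{eq:linW}
u_i'=\eta\big[\theta_i(Ev_i-z_i\norm{v_i}^2u_i)-\ell u_i\big],\qquad
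v_i'=\eta\big[\theta_i(E^Tu_i-z_i\norm{u_i}^2v_i)-\ell v_i\big].
\end{equation}
By the Eckart--Young theorem, the least loss attainable with $k$ active units is half the sum of the $K-k$ smallest squared singular values of $A$. If all singular values are at least $\sigma$, averaging over the gates yields
\begin{equation}\label{eq:EY}
C^1\ge\tfrac12\sigma^2\norm{z}_1 .
\end{equation}

\section{Main Results}\label{sec:main}
\subsection{A Ceiling on the Unit Price}
Define the expected number of units that the block could not pay for even at zero loss, and an effective width:
\[
m=\norm{\theta}_1-\frac{C^0-Q}{R},\qquad K^*=K-\sqrt{K/\mu}.
\]

\begin{theorem}\label{thm:ceiling}
Consider the flow \eqref{eq:flow} without removals. The set
\[
\mathcal D=\Big\{m>0,\quad L-C^0<R\sqrt{\mu/K}\;m^2\Big\}
\]
is forward invariant. From any point of $\mathcal D$, the layer gate reaches $0$ in finite time and stays there. In particular, let all gates start at $\theta_0\in(0,1]$, and let $C_{in}$ be the initial value of $C^1+\lambda\norm{W}^2/(2\theta_0)$. Then the layer gate closes in this way whenever
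\begin{equation}\label{eq:ceiling}
\theta_0K^*R+Q>C^0+C_{in}.
\end{equation}
Conversely, for $K\geq2$ and $\mu\ge1/(K-1)$ there is a linear block with $\theta_0=1$ and $C_{in}=\lambda=Q=0$ whose layer gate stays bounded away from $0$ whenever $\big(K-\sqrt{(K-1)/\mu}\big)R<C^0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ceiling}.\end{proof}

The domain of attraction in \cite[Theorem 3.2]{source} is a small ball in $(W,\theta_B)$. In contrast, $\mathcal D$ can contain the starting point of training, even when one unit fits the data perfectly. In the example of Appendix~\ref{app:ceiling}, with $\mu=1$ and $R$ just above $C^0/K^*$, the optimal value of $L$ is $R$ while the flow ends at $C^0$. The ratio approaches $K-\sqrt K$.

The ceiling also limits the speed of pruning. Take $\mu=\theta_0=1$ and $K\ge4$. If the layer gate does not close, then \eqref{eq:ceiling} fails, and so $L(0)\le3(C^0+C_{in})$. By \eqref{eq:energy} and Cauchy--Schwarz, $(K-\norm{\theta(t)}_1)^2\le KtL(0)$. Halving the expected width of a surviving block therefore takes time at least $K/(12(C^0+C_{in}))$, for every $R$ and $Q$.

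Next, consider one block of a network of any depth, with constant prices $R,Q$. Its gates follow the stochastic iteration
\begin{equation}\label{eq:sgd}
\theta_i\leftarrow\Pi\big[\theta_i-a(\hat g_i+R\theta_B)\big],\qquad
\theta_B\leftarrow\Pi\big[\theta_B-\mu a(\hat g_B+R\norm{\theta}_1+Q)\big],
\end{equation}
where $\Pi$ projects onto $[0,1]$, $a>0$ is the step size, and $\hat g_i,\hat g_B$ estimate the derivatives of the expected loss. The weights and all other gates may be updated by any rule. Units with $\theta_i\le1/4$ may be removed at any time. Writing $\E_n$ for expectation given the history at step $n$, we assume
\begin{equation}\label{eq:est}
|\hat g_i|\le D,\qquad|\hat g_B|\le D,\qquad\sum_i\theta_i(1-\theta_i)(\E_n\hat g_i)^2\le D^2/4 .
\end{equation}

\begin{theorem}\label{thm:sgd}
Assume \eqref{eq:est}, let the unit gates start in $[3/4,1]$, and let $R\ge8D/K$. Then $\theta_B$ reaches $0$ within $1+8/(\mu aKR)$ iterations with probability at least
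\[
1-\frac1\mu\Big(\frac8{\sqrt K}+\frac{51}K+20aD\Big).
\]
Condition \eqref{eq:est} holds if the loss takes values in $[0,D]$ and each estimate is the difference of the mini-batch losses with the gate on and off, the other gates being sampled.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sgd}.\end{proof}

Thus, for bounded losses, no improvement in how the weights are trained can lift the ceiling above order $1/K$.

\subsection{All-or-Nothing Pruning}
A ceiling on the price does not by itself exclude narrow networks, since a lower price might still produce them. The next theorem rules this out.

\begin{theorem}\label{thm:main}
Fix $\eta>0$, $\tol\in(0,1/2]$, $\rho\in(0,1]$ and $s>0$. Consider a run on a linear block with
\[
\norm{A}=s,\qquad\sigma_{\min}(A)\ge\sigma:=s\sqrt{\rho/K},\qquad0\le\lambda\le\tol K^{-2},
\]
started from $U=0$, any orthogonal $V$, and all gates equal to $1$.
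\begin{enumerate}
\item[(a)] Fix $\mu>0$ and suppose $s\ge64\max\{1,\eta/\mu\}/\rho$. There is $K_0=K_0(s,\rho,\eta,\mu)$ such that the following holds for all $K\ge K_0$ and \textbf{all} $R>0$, $Q\ge0$. Either the block is removed, or no unit is ever removed and all gates equal $1$ after a finite time.
\item[(b)] Suppose instead that $0\le\mu\le1/K$, $\lambda>0$, $\rho\le\tol^2/18$, and that the $K-1$ smallest singular values of $A$ equal $\sigma$. Take $Q=0$ and $R=4\sigma^2/\tol^2$. For all $K\ge K_1(s,\rho,\eta,\tol)$, the block is never removed, the expected loss is eventually at most $9\rho\,\tol^{-2}C^0$, and at most $\sqrt{K/\rho}$ units remain.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For small $\rho$ and large $s$, both parts apply to the same data and the same initial weights. One unit then attains a loss below $\rho C^0$. Yet the combined flow with $\eta=\mu=1$ has only two possible outcomes: width $0$ with loss $C^0$, or width $K$. Part (b) shows that the layer gate is responsible. Part (a) shows that no step-size ratios chosen independently of the width and the data repair the problem. No larger lower bound on the surviving width is possible, since $K$ is the starting width.

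\subsection{The Critical Step-Size Ratio}
Theorem~\ref{thm:main}(a) uses the fact that the block needs time to learn. We now show that a gap remains when the block starts perfectly trained, and we determine how slow the layer gate must be to close it.

Let $K\geq2$, let $A=\diag(\sigma_1,\dots,\sigma_K)\neq0$ with $\sigma_i\ge0$, and put $g_i=\sigma_i^2/2$ and $G=\sum_i(g_i-R)_+$. For $\lambda=0$, the Eckart--Young theorem identifies an \emph{optimal structure} for \eqref{eq:L}. It is the empty block if $G<Q$, and it consists of the units with $g_i>R$ if $G>Q$.

\begin{theorem}\label{thm:critical}
Consider a run on this linear block from $U=V=A^{1/2}$ with all gates equal to $1$. Let $\eta>0$ be arbitrary and put $\omega=\lambda^2/(2\tol^4)$.
\begin{enumerate}
\item[(a)] Let $0<\mu\le1/K$. If $|g_i-R|>\omega$ for all $i$ and $|G-Q|>K\omega$, the run ends with the optimal structure.
\item[(b)] Let $\mu>1/K$. For all $R$ and $Q$, either the block is removed or every unit with $g_i>C^0/K^*+\omega$ is kept.
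\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:critical}.\end{proof}

To see the resulting gap, let $\mu>1/K$ and $1/K^*<\epsilon<1/2$, and put $k=\lceil\epsilon K^*\rceil-1$. Take $g_1=(1-\epsilon)C^0$, $g_2=\dots=g_{k+1}=\epsilon C^0/k$, and all other $g_i=0$. One unit has loss $\epsilon C^0$. For sufficiently small $\lambda$, part (b) shows that every surviving block has at least
\begin{equation}\label{eq:gap}
\epsilon K\big(1-(\mu K)^{-1/2}\big)
\end{equation}
units, whatever the prices. With $\mu\le1/K$, $Q=0$ and $g_2<R<g_1$, part (a) returns exactly one unit for small $\lambda$.

The factor $\epsilon K$ in \eqref{eq:gap} is best possible in this setting. Take any diagonal target with $g_1\ge(1-\epsilon)C^0$, set $\lambda=Q=0$, and choose $R<C^0/K$ with no $g_i$ in $[R,C^0/K)$. The block survives because $L(0)=KR<C^0$. By \eqref{eq:diag} below, the units with $g_i<R$ are removed, which leaves at most $1+\epsilon K$.

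\section{Review of Related Literature}\label{sec:related}
\noindent\emph{Learned Gates:}
The closest work is \cite{source}, whose objective and flow we analyze, together with its predecessors \cite{unit,layer}. Their theorems concern minimizers, convergence to stationary sets and local attraction, and are consistent with ours. We know of no earlier lower bound on the widths reachable with nested gates over all values of the penalties. Expected-size penalties on stochastic gates also appear in \cite{louizos}, and CoFi \cite{cofi} multiplies layer masks with masks on heads and hidden units. Our theorems do not cover the relaxed gates used in these two methods.

\medskip
\noindent\emph{Loss of Whole Layers and Lower Bounds:}
Tanaka et al.\ \cite{tanaka} explain layer collapse in score-based pruning at initialization by a conservation law for saliency. Their setting has no learned layer gate. Humble et al.\ \cite{humble} observe that allowing layer removal hurts their cost-constrained method at high pruning ratios. Ferre' et al.\ \cite{ferre} prove lower bounds for unit pruning of random networks. Those bounds concern the existence of good sub-networks, whereas in our examples a good one-unit network exists and training does not reach it.

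\medskip
\noindent\emph{Gradient Flow in Linear Networks:}
Linear networks with fixed dropout rates are studied in \cite{mianjy,senen}. Our reference trajectory in Appendix~\ref{app:main} is the known decoupled solution for two-layer linear networks \cite{saxe,tarmoun}. The comparison of squared gates in Appendix~\ref{app:critical} is a variant of the balancing laws in \cite{du}. The completion of the square in Appendix~\ref{app:ceiling} follows the classical device of Modica and Mortola \cite{modica}.

\section{Conclusion}\label{sec:conclusion}
We have shown that the guarantees for complexity-aware training cannot be extended to say that its gradient flow finds a nearly narrowest accurate network, even with the best hyperparameters. A layer gate limits the usable unit price to order $1/K$. On the wide linear blocks of Theorem~\ref{thm:main}, the surviving block is then not pruned at all. On the pre-trained blocks of Theorem~\ref{thm:critical}, dividing the step size of the layer gate by the width removes the obstruction, and no larger constant multiple of that step size does so for all widths. Whether this scaling suffices for general nonlinear networks, and how far adaptive optimizers supply it implicitly, remain open.

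\appendix
\section{Proof of Theorem~\ref{thm:ceiling}}\label{app:ceiling}
Let $\Lambda=L-C^0-R\sqrt{\mu/K}\,m^2$. From \eqref{eq:L},
\begin{equation}\label{eq:Lm}
L-C^0=\theta_B(C^1+Rm)+\tfrac\lambda2\norm{W}^2 .
\end{equation}
Suppose $m>0$. If $\theta_B>0$, then $\dot\theta_B=-\mu(C^1+Rm)\le-\mu Rm$. Also $\dot m^2\le K\norm{\dot\theta}^2$. Hence \eqref{eq:energy} gives
\[
\dot\Lambda\le-\frac{\dot m^2}K-\mu R^2m^2-2R\sqrt{\mu/K}\,m\dot m
=-\Big(\frac{\dot m}{\sqrt K}+\sqrt\mu\,Rm\Big)^2\le0 .
\]
If $\theta_B=0$, then $\dot\theta_B=0$ and $\dot\theta=0$, so $\dot\Lambda=\dot L\le0$.

Start in $\mathcal D$. As long as $m>0$, the right side of \eqref{eq:Lm} is nonnegative, and therefore $R\sqrt{\mu/K}\,m^2\ge-\Lambda\ge-\Lambda(0)>0$. Thus $m$ is bounded away from zero for all time and $\mathcal D$ is invariant. The layer gate decreases at a rate bounded away from zero until it reaches $0$, where it remains.

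If all gates start at $\theta_0$, then initially $L-C^0=\theta_0(C_{in}+Rm)$. Condition \eqref{eq:ceiling} says that $m>\theta_0\sqrt{K/\mu}+C_{in}/R$. It follows that
\[
R\sqrt{\mu/K}\,m^2-\theta_0Rm=\sqrt{\mu/K}\,m\cdot R\big(m-\theta_0\sqrt{K/\mu}\big)>\theta_0C_{in},
\]
so the starting point lies in $\mathcal D$.

For the converse, take $A=\diag(\sigma_1,0,\dots,0)$ and $U=V=A^{1/2}$. By \eqref{eq:lin} and \eqref{eq:linW}, the weights are stationary, the first unit has gain $C^0$, and the others have gain $0$. The hypotheses imply $R<C^0$, so $\theta_1=1$, $C^1=0$, and $\theta_i=(1-R\tau)_+$ for $i\ge2$. If $KR\le C^0$, the layer gate stays at $1$. Otherwise
\[
(\theta_B^2)'=-2\mu\big(KR-C^0-(K-1)R^2\tau\big)
\]
until the right side vanishes, which happens before $\tau=1/R$. After that $\theta_B$ is nondecreasing. The minimum of $\theta_B^2$ is $1-\mu(K-C^0/R)^2/(K-1)$, which is positive by hypothesis.\qed

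\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}
Define $\psi(r)=1$ for $r\le1/4$, $\psi(r)=\cos^2(\pi(r-1/4))$ on $[1/4,3/4]$, and $\psi(r)=0$ for $r\ge3/4$. Then $\psi$ is $\pi$-Lipschitz and its derivative is $2\pi^2$-Lipschitz. Let $\Psi(n)=K^{-1}\sum_i\psi(\theta_i(n))$. We have $\Psi(0)=0$, and neither projections nor removals change $\Psi$.

The derivative of $\psi$ vanishes unless $\theta_i(1-\theta_i)\ge3/16$. By \eqref{eq:est} and Cauchy--Schwarz, the sum of $|\E_n\hat g_i|$ over these indices is at most $2D\sqrt{K/3}$. We bound the effect of the term $aR\theta_B$ by the Lipschitz constant and expand to second order in $a\hat g_i$. This gives
\[
\E_n\Psi(n+1)-\Psi(n)\le\zeta:=a\Big(\frac{2\pi D}{\sqrt{3K}}+\pi R+\pi^2aD^2\Big).
\]
Put $n_1=\lfloor8/(\mu aKR)\rfloor$. The process $\Psi(n)+(n_1-n)\zeta$ is a nonnegative supermartingale for $n\le n_1$. The maximal inequality and $D\le KR/8$ yield
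\[
\Pr\Big(\max_{n\le n_1}\Psi(n)>\tfrac12\Big)\le2n_1\zeta\le\frac1\mu\Big(\frac{4\pi}{\sqrt{3K}}+\frac{16\pi}K+2\pi^2aD\Big).
\]
Since $r\ge(1-\psi(r))/2$ on $[0,1]$, outside this event $\norm{\theta(n)}_1\ge K/4$ for all $n\le n_1$. Then $\hat g_B+R\norm{\theta}_1+Q\ge KR/8$. Each of the first $n_1+1$ steps lowers $\theta_B$ by at least $\mu aKR/8$ or sets it to $0$, which proves the bound.

For the last assertion, let $F\in[0,D]$ be the data-averaged loss as a function of all gates. The first two bounds in \eqref{eq:est} are immediate, and $\E_n[F(\xi_i-\theta_i)]=\theta_i(1-\theta_i)\E_n\hat g_i$. The variables $(\xi_i-\theta_i)/\sqrt{\theta_i(1-\theta_i)}$ with $0<\theta_i<1$ are centered and orthonormal. Bessel's inequality bounds the sum in \eqref{eq:est} by $\operatorname{Var}F\le D^2/4$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Throughout, $\ell\le K^{-2}$. We first show that an expensive block is removed before it has time to learn.

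\begin{lemma}\label{lem:expensive}
Let $s\ge2$, $\mu>0$ and $K\ge\max\{10/\eta,16/\mu\}$. If $c:=KR+Q\ge8s\max\{1,\eta/\mu\}$, the block is removed.
\end{lemma}
\begin{proof}
Suppose it is not. While $\norm{U}\le1$ and $\norm{V}_2\le2$, we have $\norm{E}\le s+2\le2s$. Equations \eqref{eq:linW} have the form
\[
U'=\eta EV\Theta-UN_1,\qquad V'=\eta E^TU\Theta-VN_2,
\]
with $N_1,N_2$ diagonal and nonnegative. Neither these damping terms nor removals of units increase $\norm{U}$ or $\norm{V}_2$. Hence $\norm{U}'\le4\eta s$ and $\norm{V}_2'\le2\eta s$, and both bounds persist up to $\tau=1/(4\eta s)$. On this interval \eqref{eq:lin} gives
\[
C^0-C^1\le\ip{A}{U\Theta V^T}\le2s,\qquad
\sum_i|\Delta_i|\le\norm{U}\norm{EV}+\tfrac12\norm{U}^2\norm{V}_2^2\le5s .
\]
Let $\tau_1=\min\{1/(4\eta s),1/(8R)\}$. Up to $\tau_1$, the flow lowers the unit gates by at most $5/(4\eta)+K/8\le K/4$ in total. Removals at most double this amount, because $\tol\le1/2$. So $\norm{\theta}_1\ge K/2$, and \eqref{eq:tau} gives $(\theta_B^2)'\le2\mu(2s-c/2)\le-\mu c/2$. But
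\[
\mu c\tau_1/2\ge\min\{\mu c/(8\eta s),\ \mu K/16\}\ge1,
\]
which contradicts $\theta_B\ge\tol$.
\end{proof}

For a cheap block we compare the run with training without gates. Let $\bar W=(\bar U,\bar V)$ solve
\[
\bar U'=\eta\bar E\bar V,\qquad\bar V'=\eta\bar E^T\bar U,\qquad\bar E=A-\bar U\bar V^T,
\]
from the same initial weights. Take a singular value decomposition $A=P_1\diag(\sigma_j)P_2^T$ and put $O=V(0)^TP_2$. Substitution shows that
\[
\bar U=P_1\diag(\sinh\chi_j)O^T,\qquad\bar V=P_2\diag(\cosh\chi_j)O^T,\qquad\bar E=P_1\diag(r_j)P_2^T,
\]
where $r_j=\sigma_j-\sinh\chi_j\cosh\chi_j$, $\chi_j'=\eta r_j$ and $\chi_j(0)=0$. Since $r_j'=-\eta\cosh(2\chi_j)r_j$, we have $0\le r_j\le\sigma_je^{-\eta\tau}$ and $0\le\sinh\chi_j\le\sigma_j$. Consequently
\begin{equation}\label{eq:ref}
\norm{\bar E}\le se^{-\eta\tau},\quad\norm{\bar U}\le s,\quad\norm{\bar V}_2\le1+s,\quad\norm{\bar W}^2\le K+2s^2,\quad\bar u_i^T\bar E\bar v_i\ge0 .
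\end{equation}
The last inequality holds because $\bar U^T\bar E\bar V$ is positive semidefinite.

Put $\delta_U=U-\bar U$, $\delta_V=V-\bar V$ and
\[
d^2=\big(\norm{\delta_U}^2+\norm{\delta_V}^2\big)/\eta+\norm{z}^2,\qquad\tau_0=(\log K)/\eta,\qquad T=\log^3K .
\]
Below, $\kappa$ denotes constants that depend only on $s$ and $\eta$ and may change from line to line.

\begin{lemma}\label{lem:track}
Let $KR\le s^2$ and let $K$ be sufficiently large in terms of $s$ and $\eta$. For $\tau\le T$, as long as the block is present, no unit is removed, $d\le\kappa\tau/\sqrt K$, $\norm{W}^2\le2K$, $\norm{E-\bar E}\le\kappa d$, and
\begin{equation}\label{eq:key}
\tfrac12(d^2)'\le-\norm{E-\bar E}^2-\tfrac14\sum_iz_ip_i^2+R\norm{z}_1+\kappa\big(e^{-\eta\tau}d^2+d^3+K^{-3/2}d\big).
\end{equation}
\end{lemma}
\begin{proof}
We work on the interval where $d\le1/T\le1/8$. There $\theta_i\ge7/8$, so no unit is removed. By \eqref{eq:ref}, $\norm{U}+\norm{V}_2\le\kappa$, $\norm{W}^2\le2K$ and $\norm{E-\bar E}\le\kappa d$. The projection acts on $\theta_i$ only when $z_i=0$, so
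\[
\tfrac12(d^2)'=\tfrac1\eta\ip{W-\bar W}{W'-\bar W'}-\sum_iz_i\Delta_i+R\norm{z}_1 .
\]
We substitute \eqref{eq:lin} and \eqref{eq:linW} and bound three groups of terms. Let $Z=\diag(z)$.

The terms containing $E$ or $\bar E$ sum to
\[
\ip{E}{X}-\ip{\bar E}{\bar X}-\sum_iz_i\bar u_i^T\bar E\bar v_i,
\]
where $X=\delta_U\Theta V^T+U\Theta\delta_V^T-UZV^T$ and $\bar X=\delta_U\bar V^T+\bar U\delta_V^T-\bar UZ\bar V^T$. The last sum is nonnegative by \eqref{eq:ref}. Direct expansion gives
\begin{align*}
X-(\bar E-E)&=\delta_U\delta_V^T-\delta_UZV^T-UZ\delta_V^T,\\
\bar X-(\bar E-E)&=-\delta_U\delta_V^T+UZV^T-\bar UZ\bar V^T,
\end{align*}
and both right sides have norm at most $\kappa d^2$. This group is therefore at most
\[
-\norm{E-\bar E}^2+\kappa d^2\big(\norm{E}+\norm{\bar E}\big)\le-\norm{E-\bar E}^2+\kappa\big(e^{-\eta\tau}d^2+d^3\big).
\]

Let $\delta_i=(u_i-\bar u_i,v_i-\bar v_i)$. The terms coming from the variance part of $C^1$ are at most
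\[
\sum_iz_i\Big(\kappa p_i\norm{\delta_i}-(\theta_i-\tfrac12)p_i^2\Big)
\le-\tfrac14\sum_iz_ip_i^2+\kappa\sum_iz_i\norm{\delta_i}^2
\le-\tfrac14\sum_iz_ip_i^2+\kappa d^3 .
\]
Here we used $\theta_i-\frac12\ge\frac38$, Young's inequality and $z_i\le d$.

Finally, weight decay contributes at most $\ell\norm{W}\norm{W-\bar W}\le\kappa K^{-3/2}d$. This proves \eqref{eq:key}.

Now $R\norm{z}_1\le R\sqrt K\,d\le s^2d/\sqrt K$. Dropping the negative terms in \eqref{eq:key} gives
\[
d'\le\kappa(e^{-\eta\tau}+d)\,d+\kappa/\sqrt K,\qquad d(0)=0.
\]
On our interval $\int(e^{-\eta\tau}+d)\,d\tau\le1/\eta+1$, so Gronwall's inequality yields $d\le\kappa\tau/\sqrt K$. For large $K$ this is strictly below $1/T$ for all $\tau\le T$. Hence the interval extends to $T$, or to the removal of the block.
\end{proof}

\subsection{Proof of Part (a)}
If $KR+Q\ge\rho s^2/8$, Lemma~\ref{lem:expensive} applies by the assumption on $s$. So let $KR+Q<\rho s^2/8$, which implies $R\le\sigma^2/8$, and suppose that the block is never removed.

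For $\tau\in[\tau_0,T]$ we have $\norm{\bar E}\le s/K$. Using $\norm{E-\bar E}^2\ge\frac12\norm{E}^2-\norm{\bar E}^2$, \eqref{eq:lin} and \eqref{eq:EY}, we obtain
\[
\norm{E-\bar E}^2+\tfrac14\sum_iz_ip_i^2\ge\tfrac12C^1-s^2K^{-2},\qquad R\norm{z}_1\le\tfrac14C^1 .
\]
Integrating \eqref{eq:key} gives
\[
\frac14\int_{\tau_0}^TC^1\,d\tau\le\tfrac12d(\tau_0)^2+\kappa T^4K^{-3/2}\le\frac{\kappa\log^2K}K .
\]
Thus $C^1\le\kappa/(K\log K)$ at some time $\tau_2\le T$, and no unit has been removed by then. Let $\Gamma=C^1+\frac\ell2\norm{W}^2$. Since $\rho s^2\ge64^2$, for large $K$ we have $\Gamma(\tau_2)\le2/K<\sigma^2/4$.

We claim that $\Gamma<\sigma^2/4$ from then on. While this inequality holds, switching off unit $i$ gives expected loss $C^1+\theta_i\Delta_i$, which is at least $\sigma^2/2$ by \eqref{eq:EY}. Hence $\Delta_i\ge\sigma^2/4\ge R+\sigma^2/8$. Moreover,
\[
C^0-C^1-R\norm{\theta}_1-Q\ge s^2/2-s^2/4-s^2/8>0.
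\]
So every gate increases at a rate bounded away from zero until it equals $1$, and $\ell$ is nonincreasing. Therefore
\[
\Gamma'=-\norm{W'}^2/\eta-\sum_i\Delta_i\theta_i'+\tfrac12\ell'\norm{W}^2\le0,
\]
which proves the claim. No unit is ever removed, and all gates reach $1$ in finite time.\qed

\subsection{Proof of Part (b)}
Here $KR=8\rho\,\tol^{-2}C^0\le s^2$, so Lemma~\ref{lem:track} applies. Together with \eqref{eq:lin} and \eqref{eq:ref}, it gives
\[
C^1\le\tfrac12(se^{-\eta\tau}+\kappa d)^2+\kappa d
\]
for $\tau\le\tau_0$. Thus $(\theta_B^2)'\ge-\kappa\mu\ge-\kappa/K$ on this interval. The block is present at $\tau_0$, with $\theta_B=1-o(1)$, $C^1=o(1)$ and $\lambda\norm{W}^2=o(1)$ as $K\to\infty$. For large $K$, at $\tau_0$ and hence at all later times,
\[
L\le KR+o(1)\le9\rho\,\tol^{-2}C^0\le C^0/2 .
\]
The block is therefore never removed, and the loss bound follows. By \eqref{eq:L}, $C^0-C^1-R\norm{\theta}_1\ge C^0/2$, so $\theta_B=1$ after a finite time.

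After the last removal, suppose $k$ units remain. Their gates stay in $[\tol,1]$, and the weights are bounded because $\lambda>0$. By \eqref{eq:energy} there is a sequence of times along which the state converges and the velocities tend to zero. Since $\dot\theta_i\le\Delta_i-R$, the limit satisfies $\nabla_WL=0$ and $\Delta_i\ge R$ for each remaining unit.

At this limit, take inner products of the two stationary equations \eqref{eq:linW} with $u_i$ and $v_i$ and subtract. This gives $\norm{u_i}^2=\norm{v_i}^2=p_i$. The equations then read
\[
Ev_i=\gamma_iu_i,\qquad E^Tu_i=\gamma_iv_i,\qquad\gamma_i=z_ip_i+\lambda/\theta_i>0 .
\]
By \eqref{eq:lin}, $\Delta_i=p_i^2/2+\lambda p_i/\theta_i$. For large $K$ we have $\lambda/\theta_i\le K^{-2}\le\sqrt R/2$, so $\Delta_i\ge R$ forces $p_i\ge\sqrt R$.

Write $E=\Omega H$ with $\Omega$ orthogonal and $H=(E^TE)^{1/2}$. Then $Hv_i=\gamma_iv_i$ and $u_i=\Omega v_i$, so that
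\[
\Omega^TA=H+V\Theta V^T .
\]
This matrix is positive semidefinite, and its eigenvalues are the singular values of $A$. It dominates $V\Theta V^T$, which has rank at most $k$. By monotonicity of eigenvalues,
\[
2k\sigma=k\,\tol\sqrt R\le\sum_i\theta_ip_i=\operatorname{tr}(V\Theta V^T)\le\norm{A}_2+(k-1)\sigma .
\]
Hence $k\le s/\sigma=\sqrt{K/\rho}$.\qed

\section{Proof of Theorem~\ref{thm:critical}}\label{app:critical}
By \eqref{eq:linW}, the weights keep the form $U=V=\diag(\sqrt{p_i})$, with
\[
p_i'=2\eta p_i\big[\theta_i(\sigma_i-p_i)-\ell\big],\qquad p_i(0)=\sigma_i .
\]
For a unit that is present, $\ell/\theta_i\le\lambda/\tol^2$, and so $0\le\sigma_i-p_i\le\min\{\sigma_i,\lambda/\tol^2\}$. From \eqref{eq:lin}, $\Delta_i=g_i-(\sigma_i-p_i)^2/2$. Therefore
\begin{equation}\label{eq:diag}
(g_i-\omega)_+\le\Delta_i\le g_i,\qquad C^0-C^1=\sum_i\theta_i\Delta_i .
\end{equation}

\emph{Part (a).} If $G<Q$, then $\dot\theta_B\le\mu(G-Q)<0$ and the block is removed. Now let $G>Q+K\omega$. Call unit $i$ good if $g_i>R$, and bad otherwise. There is at least one good unit. Good gates stay at $1$, and each bad gate satisfies $\theta_i'=\Delta_i-R\le g_i-R<0$ until its removal. The margin
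\[
S=\sum_{\rm good}(\Delta_i-R)-Q\ge G-K\omega-Q
\]
is positive. Allowing for the projection at $\theta_B=1$, and summing over the bad units still present,
\[
(\theta_B^2)'\ge\min\Big\{0,\ 2\mu\Big(S+\sum_{\rm bad}\theta_i\theta_i'\Big)\Big\}\ge\mu\sum_{\rm bad}(\theta_i^2)' .
\]
Hence $\theta_B^2\ge1-\mu(K-1)(1-\tol^2)>\tol^2$. The block is never removed, all bad units are removed in finite time, and $\theta_B$ then returns to $1$.

\emph{Part (b).} If $R\le C^0/K^*$, every unit with $g_i>C^0/K^*+\omega$ has $\Delta_i>R$. Its gate stays at $1$ while the block is present.

Now let $R>C^0/K^*$ and suppose the block is never removed. Put $q=C^0/(KR)$, so that $q<1$ and $\mu K(1-q)^2>1$, and let $w=\max\{q,\tol\}$. Since all gains are nonnegative, $\theta_i\ge1-R\tau$ and no unit is removed before $\tau_1=(1-w)/R$. On $[0,\tau_1)$, \eqref{eq:tau} gives $(\theta_B^2)'\le2\mu\big(C^0-KR(1-R\tau)\big)$. Integrating,
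\[
1-\theta_B^2(\tau_1)\ge\mu K\big[(1-q)^2-(w-q)^2\big]
=\mu K(1-q)^2\Big[1-\Big(\frac{w-q}{1-q}\Big)^2\Big]>1-\tol^2 ,
\]
because $0\le(w-q)/(1-q)\le\tol$. This contradicts $\theta_B\ge\tol$.\qed

\end{document}
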